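# Unavoidable Restarts on the Regularization Paths of NOTEARS and DAGMA

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Wang and Gan (2026) follow stationary points of $\ell_1$-penalized least-squares DAG learning as the penalty $\lambda$ varies, and restart when the current branch ends. We ask how many restarts remain when the initial point, every tie and every restart are chosen optimally. We study the hard-constrained problem shared by NOTEARS and DAGMA, with full-rank data on $d\ge7$ variables and relative stationarity tolerance $0\le\varepsilon\le3^{-6}$. The worst-case number of restarts on an interval $[\lambda,1.2\lambda]$ lies between $3^{-7}\min\{3^d,1/\varepsilon\}$ and $\min\{d\,3^d,1/\varepsilon\}$, and the lower bound holds on an open set of data. Thus, once $3^d\ge1/\varepsilon$, continuation needs as many restarts in the worst case as a geometric grid needs solves, up to a constant factor. For exact stationarity, we prove that deciding whether a given interval can be crossed without a restart is PSPACE-complete. So is predicting an edge at the end of a branch that is promised to be continuous and unique. It is PSPACE-hard even to distinguish zero restarts from $2^{\Omega(d)}$. These hardness results hold for standardized data whose correlation matrix is within any fixed spectral distance of the identity.

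## 1 Introduction

**Continuous DAG Learning.** NOTEARS [Zheng et al., 2018] and DAGMA [Bello et al., 2022] estimate a directed acyclic graph (DAG) by penalized regression under a smooth acyclicity constraint. Li et al. [2026] proposed `DAG-flow`, which replaces a grid over the penalty $\lambda$ by exact continuation. They show that stationary branches are piecewise affine and give the next transition in closed form. For generic data, they bound the number of transition points on all branches together by $O(d!\,3^d)$.

**Restarts.** Unlike a Lasso path, a stationary branch can end. When an edge vanishes, an edge that it was blocking becomes feasible and may already violate its optimality condition. `DAG-flow` then solves the problem again from a warm start. This happens at 9% to 34% of the transitions in the synthetic experiments of Li et al., who list it as a limitation. One might hope to remove these restarts by starting on a better branch, breaking ties differently or accepting a small residual. We determine how much such changes can achieve in the worst case.

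**Technical Challenges.** One bad branch proves nothing here, because an algorithm may choose another. We must control every stationary point, under every topological order. Long Lasso paths do not suffice, since they are continuous. A symmetric covariance matrix also offers no direct way to decide which variables act as responses. Finally, the columns of the adjacency matrix solve convex problems and interact only through acyclicity. Any dependence on the history of a branch must therefore be stored in its edge directions.

**Our Contributions.** All results concern the exact constrained least-squares problem with data of full column rank.

1. For $d\ge7$, there is an open set of data on which every choice of stationary points jumps at least $3^{d-7}$ times (Theorem 4.1). Fewer than $d\,3^d$ jumps always suffice (Theorem 3.1), so the base 3 is optimal.
2. At tolerance $0<\varepsilon\le3^{-6}$, on an interval with $\lambda_+/\lambda_-\ge6/5$, the worst-case number of jumps over all dimensions is $\Theta(\varepsilon^{-1}\log(\lambda_+/\lambda_-))$. A geometric grid attains this order (Corollary 4.2).
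3. Restart-free exact continuation on a given interval is PSPACE-complete, both to recognize and to predict. This holds for standardized and arbitrarily well-conditioned data (Theorem 5.3), although a stationary point at any single $\lambda$ can be found in polynomial time.

### 1.1 Related Work

**Stationary points in DAG learning.** The closest work is Li et al. [2026], which gives no lower bound on restarts. Wei et al. [2020] characterize stationarity through necessary edge absences and restore edges column by column. The sweep in our upper bound is a form of their idea. Deng et al. [2023] search for stationary points by swapping nodes in an order. Wu et al. [2026] show that local sections of the DAG set can have the topology of any finite simplicial complex. None of these works bounds the jumps needed as $\lambda$ varies.

**Complexity of regularization paths.** Gärtner et al. [2012] construct exponentially long paths for support vector machines. Mairal and Yu [2012] prove that the worst Lasso path on $p$ predictors has $(3^p+1)/2$ segments. We borrow their separation of scales, their tripling with each new variable, their relative tolerance and their geometric grid. Their paths are continuous. Jumps are known to occur for nonconvex penalties [Breheny and Huang, 2011, Yukawa and Amari, 2013]. Here the penalty is convex and the jumps come from acyclicity alone.

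**Hardness of path following.** PSPACE-completeness is known for equilibrium homotopies [Goldberg et al., 2013] and for simplex pivoting [Adler et al., 2014, Fearnley and Savani, 2015]. We use uncomputation [Bennett, 1973] and the hardness of iterating a bijection [Eppstein, 2023], which builds on Lange et al. [2000]. Encoding a circuit in a quadratic program with geometrically decreasing weights appears in Fearnley et al. [2024]. Producing oscillations by repeated folding is standard [Telgarsky, 2016].

## 2 Preliminaries

**DAG Models.** For $X\in\mathbb R^{n\times d}$ and $\lambda>0$, consider

$$\min_{W\in\mathbb R^{d\times d}}\ \frac1{2n}\|X-XW\|_F^2+\lambda\|W\|_1\quad\text{s.t.}\quad \operatorname{supp}(W)\text{ is acyclic},\tag{1}$$

where $W_{ij}\ne0$ denotes the edge $i\to j$. The exact NOTEARS and DAGMA constraints both define this feasible set. The problem depends on $X$ only through $\Sigma=X^\top X/n$. Unmarked norms are Euclidean or spectral.

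**Assumption 2.1.** $\Sigma$ is positive definite.

**Definition 2.2 (Stationarity).** Let $0\le\varepsilon<1$, let $j$ be a node and let $\mathcal S$ be a set of other nodes. For $w$ supported in $\mathcal S$, put $c=\Sigma(e_j-w)$. We call $w$ an *$\varepsilon$-fit of $j$ on $\mathcal S$* if

$$\operatorname{dist}\big(c_i/\lambda,\ \partial|w_i|\big)\le\varepsilon\qquad\text{for all }i\in\mathcal S.\tag{2}$$

An acyclic $W$ is *$\varepsilon$-stationary* if each column $j$ is an $\varepsilon$-fit of $j$ on $\mathrm{ND}(j)$, the set of other nodes not reachable from $j$.

We omit $\varepsilon$ when it is zero. A fit is then the unique Lasso solution on $\mathcal S$, which is continuous in $\lambda$ [Mairal and Yu, 2012]. Stationarity is the notion used by Li et al. [2026, Section 6 and Appendix D]. It is equivalent to local minimality, because the objective is convex and the feasible set is a finite union of subspaces.

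**Definition 2.3 (Restart Number).** Let $J\subset(0,\infty)$ be a compact interval. An *$\varepsilon$-selection* assigns an $\varepsilon$-stationary matrix $W(\lambda)$ to each $\lambda\in J$. The *restart number* $R_\varepsilon(\Sigma,J)$ is the least number of discontinuity points of an $\varepsilon$-selection.

Any method that covers $J$ by $\varepsilon$-stationary points and moves continuously between restarts must restart at least $R_\varepsilon(\Sigma,J)$ times. This holds even if it knows all branches in advance. Multiplying $\Sigma$ and $J$ by the same positive number leaves $R_\varepsilon$ unchanged.

The next lemma controls all stationary points at once.

**Lemma 2.4 (Twins).** *Group some of the nodes into disjoint pairs $\{i,\bar i\}$, called twins. Suppose that $|\Sigma_{i\bar i}|>(1+\varepsilon)\lambda$ for each pair, and that all other off-diagonal entries have modulus below $(1-\varepsilon)\lambda$. Then every $\varepsilon$-stationary matrix has exactly one edge within each pair. Only the targets of these edges have parents.*

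We call the target in pair $a$ its *head*, written $j_a$. The *head graph* has the arc $b\to a$ when $W_{j_bj_a}\ne0$. The set $\mathrm{ND}(j_a)$ contains every non-head. For $b\ne a$, it contains $j_b$ exactly when the head graph has no path from $a$ to $b$.

## 3 Upper Bounds on Restarts

We first record the two bounds against which the lower bound will be measured.

**Theorem 3.1 (Sweep and Grid).** *Let $\Sigma\succ0$ and $J=[\lambda_-,\lambda_+]$. Then*

$$R_0(\Sigma,J)<d\,3^d,\qquad R_\varepsilon(\Sigma,J)\le\frac{\log(\lambda_+/\lambda_-)}{\log(1+\varepsilon)}\quad(0<\varepsilon<1).$$

*A stationary point at any given $\lambda$ can be found by solving $d$ Lasso problems.*

The first bound has no factorial because a transition value of $\lambda$ is determined by one node and its signed parent set. The second comes from holding a solution fixed between neighboring points of a geometric grid. Since $R_\varepsilon\le R_0$, they give $R_\varepsilon(\Sigma,[5,6])\le\min\{d\,3^d,1/\varepsilon\}$, where $1/0=\infty$.

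## 4 Lower Bounds on Restarts

**Theorem 4.1 (Forced Restarts).** *Let $d\ge7$ and $0\le\varepsilon\le3^{-6}$. There is a nonempty open set of positive definite $d\times d$ matrices $\Sigma$ on which*

$$R_\varepsilon(\Sigma,[5,6])\ \ge\ 3^{-7}\min\{3^d,1/\varepsilon\}.$$

By scaling, $[5,6]$ may be replaced by any interval $[\lambda,1.2\lambda]$. Because the set is open, for each $n\ge d$ the bound holds almost surely under some distribution of $X$ with a density. The genericity assumption of Li et al. [2026, Theorem 6.1] therefore does not exclude it.

The construction has two pairs of twins. Whichever nodes are the heads, their regressions evaluate the same zigzag function of $\lambda$. Stationarity requires exactly one edge between the heads. Its direction is forced one way at the peaks of the zigzag and the other way at the troughs. A continuous reversal would pass through a matrix with neither edge, so each sweep costs a jump. Each additional node triples the number of sweeps and only triples the sensitivity to residuals. This produces both terms of the minimum.

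**Corollary 4.2 (Grids Are Worst-case Optimal).** *Let $0<\varepsilon\le3^{-6}$ and $J=[\lambda_-,\lambda_+]$ with $\lambda_+/\lambda_-\ge6/5$. Then, with absolute constants,*

$$\max_{d}\ \max_{\Sigma\succ0}R_\varepsilon(\Sigma,J)=\Theta\big(\varepsilon^{-1}\log(\lambda_+/\lambda_-)\big).$$

*The lower bound needs only $d=O(\log(1/\varepsilon)\log(\lambda_+/\lambda_-))$ variables.*

## 5 Hardness of Restart-free Continuation

One might still hope to recognize the data sets that need no restart, or to avoid restarts by standardizing well-conditioned data. We address both questions by showing that stationary branches simulate the following process.

**Definition 5.1 (Schedule and Run).** A *schedule* is a sequence $H_0,\dots,H_T$ of loopless arc sets on $\{1,\dots,m\}$ in which consecutive sets differ in exactly one arc. A *run* is a sequence $G_0,\dots,G_T$ such that $G_k$ is an inclusion-maximal acyclic subset of $H_k$, and $G_k$ and $G_{k+1}$ agree on $H_k\cap H_{k+1}$.

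A run is determined by its first term: an inserted arc is accepted exactly when it closes no cycle, and a deleted arc is dropped. Reversing a run gives a run of the reversed schedule. A run need not exist. If $e$ and $e'$ are opposite arcs, the schedule

$$\varnothing,\quad\{e\},\quad\{e,e'\},\quad\{e'\}\tag{3}$$

has none, because deleting $e$ unblocks the rejected arc $e'$.

Let $F_e:[0,T]\to[0,1]$ be the piecewise linear interpolation of $k\mapsto\mathbf 1[e\in H_k]$. A *circuit* has one real input $s$. Each gate is the positive part of a rational affine combination of $s$ and earlier gates, and each output is such an affine combination. The circuit *describes* the schedule if it outputs all the $F_e$ on $[0,T]$. A small circuit can describe an exponentially long schedule.

Call $X$ *$\eta$-regular* if its columns are centered, $\Sigma$ has unit diagonal and $\|\Sigma-I\|\le\eta$.

**Theorem 5.2 (Realization).** *Fix a rational $\eta\in(0,1/2]$. From a circuit with $q$ gates describing a schedule on $m$ vertices, one can compute in polynomial time a rational $\eta$-regular $X$ with $d=O((q+m^2)/\eta^2)$, a rational interval $J$ and an affine bijection $s:J\to[0,T]$. Lemma 2.4 applies throughout $J$ with $\varepsilon=0$ and $m$ pairs. For all integers $0\le k<k'\le T$:*

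*(a) A selection that is continuous on $s^{-1}[k,k']$ is determined there by its value at $s^{-1}(k)$. Its head graphs at integer values of $s$ form a run of $H_k,\dots,H_{k'}$.*

*(b) Every run of $H_k,\dots,H_{k'}$, with any choice of heads, arises from such a selection.*

Two opposite arcs store a bit, namely which of them was accepted. A longer cycle through two such bits tests their conjunction. By (3), a bit cannot simply be discarded without risking a restart. It can be uncomputed, which is enough to simulate polynomial space.

**Theorem 5.3 (PSPACE-completeness).** *Fix a rational $\eta\in(0,1/2]$. Consider inputs consisting of a rational matrix $X$ of full column rank and a rational interval $J$.*

*(i) Deciding whether $R_0(\Sigma,J)=0$ is PSPACE-complete.*

*(ii) For an absolute constant $c_0>0$, it is PSPACE-hard to distinguish $R_0(\Sigma,J)=0$ from $R_0(\Sigma,J)\ge2^{c_0\eta^2d}$.*

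*(iii) Suppose we are also given a stationary matrix at one endpoint of $J$, with the promise that exactly one continuous selection on $J$ starts from it. Deciding whether that selection contains a specified edge at the other endpoint is PSPACE-complete.*

*All three hardness statements hold for $\eta$-regular data.*

The proof of (ii), applied to (3), also gives $\eta$-regular data with $2^{\Omega(\eta^2d)}$ forced restarts for arbitrarily large $d$. No complexity assumption is involved in that statement.

Part (iii) concerns data on which continuation works perfectly. Unless $\mathrm P=\mathrm{PSPACE}$, no polynomial-time method, including a warm-started grid, always reproduces its result. In comparison, finding some stationary point takes polynomial time, by Theorem 3.1 and exact convex quadratic programming [Kozlov et al., 1980]. Deciding whether the global optimum of (1) is at most a given value is in NP, with an order as the certificate.

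## 6 Discussion

Restarts are a property of the stationary set of (1), so no refinement of `DAG-flow` can remove them on all data. In the worst case, their number matches that of grid solves for tolerances between $3^{-d}$ and $3^{-6}$. A guarantee of fewer restarts must assume more than genericity. For exact continuation, standardization and good conditioning are also insufficient.

**Limitations & Future Directions.** These are worst-case results, and they do not contradict the speedups measured by Li et al. We report no experiments. The reversing edges have small weights, so the results concern stationary matrices before thresholding. Theorem 4.1 uses very unequal variances and an interval far below the zero-solution threshold. Theorem 5.3 uses data with polynomially many bits and exact stationarity. We leave open the factor $d$ between our bounds on $R_0$, the optimal dependence on $\varepsilon$ for standardized data, and the analogous questions for soft acyclicity penalties such as that of GOLEM.

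## A Proof of Lemma 2.4

Suppose that node $j$ has parents and that none of them is its twin. Let $w\ne0$ be its column. By (2), $w_ic_i\ge(1-\varepsilon)\lambda|w_i|$ for every $i$. Hence

$$0<w^\top\Sigma w=\sum_iw_i(\Sigma_{ij}-c_i)\le\sum_i|w_i|\big(|\Sigma_{ij}|-(1-\varepsilon)\lambda\big)<0,$$

a contradiction. So a node with parents has its twin among them.

If a pair $\{j,\bar j\}$ contained no edge, neither node would have parents. Then $\bar j\in\mathrm{ND}(j)$ and $|c_{\bar j}|=|\Sigma_{j\bar j}|>(1+\varepsilon)\lambda$, contrary to (2). Two edges within a pair would form a cycle. ∎

## B Proof of Theorem 3.1

**Step 1: critical values.** Fix a node $j$, a nonempty set $A\not\ni j$ and $\sigma\in\{\pm1\}^A$. Any fit of $j$ with support $A$ and signs $\sigma$ satisfies

$$w_A=\Sigma_{AA}^{-1}(\Sigma_{Aj}-\lambda\sigma).\tag{4}$$

The values $\lambda>0$ at which (4) has signs $\sigma$ form an open interval. Let $\Lambda$ collect the finite positive endpoints of all these intervals. Then $|\Lambda|\le2d(3^{d-1}-1)<d\,3^d$.

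Let $w(\lambda)$ be continuous on an interval $J'$ disjoint from $\Lambda$. Suppose each $w(\lambda)$ is a fit of $j$ on some set, which may depend on $\lambda$. We claim that its signed support is constant.

Suppose $(A,\sigma)$ occurs at points converging to $\lambda\in J'$. Then $\lambda$ lies in the closure of the corresponding interval and is not an endpoint. By continuity, $w(\lambda)$ is given by (4) and has signed support $(A,\sigma)$. The empty support is also preserved under limits. So the finitely many signed supports partition $J'$ into relatively closed sets. Connectedness proves the claim, and $w$ is affine on $J'$ by (4).

**Step 2: the sweep.** Start from $W=0$. For $j=1,\dots,d$, replace column $j$ by its fit on the current set $\mathrm{ND}(j)$. Each step preserves acyclicity. Later steps only add edges, so $\mathrm{ND}(j)$ can only shrink, and it still contains the parents of $j$. The final matrix is therefore stationary.

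Perform this sweep at every $\lambda$, and consider a component of $J\setminus\Lambda$. If the first $j-1$ columns have constant supports there, then column $j$ is a fit on a fixed set. It is continuous, and its support is constant by Step 1. By induction the selection is continuous outside $\Lambda$.

**Step 3: the grid.** Let $W$ be stationary at $\mu$ and let $\mu/(1+\varepsilon)\le\lambda\le\mu$. Every coordinate tested in (2) has $|c_i|\le\mu$, so $|c_i/\lambda-c_i/\mu|\le\mu/\lambda-1\le\varepsilon$. Thus $W$ is $\varepsilon$-stationary at $\lambda$. Taking $\mu=\lambda_+(1+\varepsilon)^{-k}$ for $k=0,1,\dots$ proves the second bound. ∎

## C Proof of Theorem 4.1 and Corollary 4.2

Let $N$ be the largest integer with $N\le d-7$ and $\varepsilon\le3^{-N-6}$. Then $N\ge0$ and $3^N\ge3^{-7}\min\{3^d,1/\varepsilon\}$. Put

$$\varepsilon_0=3^{-N}/600,\qquad\delta=3^{-N}/520,\qquad J_0=[5,60/11],$$

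so that $\varepsilon<\varepsilon_0<\delta$. We first construct $\Sigma$ on $N+7$ nodes with $R_{\varepsilon_0}(\Sigma,J_0)\ge3^N$.

**Step 1: a zigzag network.** Let $\operatorname{st}(x)=\operatorname{sign}(x)(|x|-1)_+$. Recall that $g\in\partial|u|$ if and only if $u=\operatorname{st}(u+g)$.

The map $Z(x)=6\operatorname{st}(x)-3x$ is 3-Lipschitz. It sends each of $[-3,-1]$, $[-1,1]$ and $[1,3]$ affinely onto $[-3,3]$. Hence

$$\phi(\lambda)=Z^{\circ N}(360/\lambda-69)$$

makes $3^N$ monotone sweeps of $[-3,3]$ as $\lambda$ crosses $J_0$.

Let $p=N+3$, and define the following linear forms in $u\in\mathbb R^p$:

$$t=10(u_1+u_2),\qquad\chi=t-u_3,\qquad x_0=6u_3-3\chi,$$

$$x_k=6u_{k+3}-3x_{k-1}\quad(1\le k\le N),\qquad f_1=2\chi+\tfrac23x_N,\qquad f_2=2\chi-\tfrac23x_N.$$

Write $f_b(u)=\sum_kC_{bk}u_k$. Let $L$ be the strictly lower triangular matrix with $Lu=(0,0,t,x_0,\dots,x_{N-1})$.

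Suppose that $\{a,b\}=\{1,2\}$, $\lambda\in J_0$ and

$$u_k=\operatorname{st}\Big((Lu)_k+\tfrac6\lambda\mathbf 1[k=a]+\xi_k\Big)\qquad(1\le k\le p).\tag{5}$$

We claim that $\|\xi\|_\infty\le\delta$ implies

$$u_b=0,\qquad\big|f_1(u)-2-\tfrac23\phi(\lambda)\big|\le\tfrac14,\qquad\big|f_2(u)-2+\tfrac23\phi(\lambda)\big|\le\tfrac14.\tag{6}$$

First, $u_b=\operatorname{st}(\xi_b)=0$. When $\xi=0$, we have $t=60/\lambda-10\in[1,2]$, $u_3=t-1$, $\chi=1$, $x_0=360/\lambda-69$ and $x_k=Z(x_{k-1})$.

For general $\xi$, the errors in $t,u_3,\chi,x_0$ are at most $10\delta,11\delta,21\delta,129\delta$, respectively. The error $E_k$ in $x_k$ satisfies $E_k\le3E_{k-1}+6\delta$, so $E_N\le132\cdot3^N\delta$. The error in $f_1$ or $f_2$ is at most $42\delta+88\cdot3^N\delta\le1/4$. This proves (6).

**Step 2: the covariance matrix.** The nodes are $z_1,\dots,z_p$ and the two pairs $\{1^+,1^-\}$ and $\{2^+,2^-\}$. For a large number $B$, put $\theta_k=B^{p+1-k}$ and $K=B^{p+1}$. Define the symmetric matrix $\Sigma$ by

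$$\Sigma_{z_kz_k}=\frac1{\theta_k},\qquad\Sigma_{z_kz_l}=-\frac{L_{kl}}{\theta_l}\quad(l<k),$$

$$\Sigma_{z_ki}=4\cdot\mathbf 1[k=b]-\frac{C_{bk}}{\theta_k},\qquad\Sigma_{ii}=2K,\qquad\Sigma_{i\bar i}=-K\qquad(i\in\{b^+,b^-\},\ b=1,2),$$

with zeros between different pairs. Below, constants in $O(\cdot)$ depend only on $N$.

After rescaling $\Sigma$ to unit diagonal, the twin entries equal $-1/2$ and all other off-diagonal entries are $O(B^{-1/2})$. So $\Sigma\succ0$ for large $B$. The non-twin off-diagonal entries of $\Sigma$ have modulus at most $4+O(1/B)$. Hence Lemma 2.4 applies on $J_0$ with tolerance $\varepsilon_0$ when $B$ is large.

**Step 3: each head evaluates the network.** Let $W$ be $\varepsilon_0$-stationary at $\lambda\in J_0$. Let $j$ be the head of pair $a$, let $w$ be its column and let $b=3-a$. Define $u$ and $y$ by

$$w_{z_k}=\lambda\theta_ku_k,\qquad w_{\bar j}=-\frac12+\frac{\lambda y_{\bar j}}{2K},\qquad w_i=\frac{\lambda y_i}{2K}\quad(i=b^\pm).$$

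Substituting in $c=\Sigma(e_j-w)$ gives

$$c_{\bar j}/\lambda+y_{\bar j}=f_a(u)-4\theta_au_a,\tag{7}$$

$$c_i/\lambda+y_i=f_b(u)-4\theta_bu_b+y_{\bar i}/2\qquad(i=b^\pm),\tag{8}$$

$$\frac{c_{z_k}}\lambda+u_k=(Lu)_k+\frac6\lambda\mathbf 1[k=a]-\frac{3C_{ak}}{2\lambda\theta_k}+\sum_{l>k}L_{lk}\frac{\theta_l}{\theta_k}u_l-\sum_{i\in\{\bar j,b^+,b^-\}}\frac{\Sigma_{z_ki}\,y_i}{2K}.\tag{9}$$

Let $U=\|u\|_\infty$. For each $i\in\{\bar j,b^+,b^-\}$, either $i\in\mathrm{ND}(j)$ and $|c_i|\le2\lambda$, or $y_i=0$. So (7) and (8) give $\|y\|_\infty=O(\theta_1(1+U))$. Since $K=B\theta_1$, the last three terms of (9) are $O((1+U)/B)$.

Every $z_k$ lies in $\mathrm{ND}(j)$. Therefore (2) and (9) imply (5) with

$$\|\xi\|_\infty\le\varepsilon_0+O((1+U)/B).$$

Because $L$ is strictly lower triangular, (5) gives $U=O(1+\|\xi\|_\infty)$. For large $B$, it follows that $U=O(1)$ and then that $\|\xi\|_\infty\le\delta$. The choice of $B$ is independent of $\lambda$ and $W$. Thus (6) holds, and (8) becomes

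$$c_i/\lambda+y_i=f_b(u)+y_{\bar i}/2\qquad(i=b^\pm).\tag{10}$$

**Step 4: the head graph.** Equation (10) has two consequences.

*If $|f_b(u)|\le1/2$, the arc $b\to a$ is absent.* Let $Y=\max\{|y_{b^+}|,|y_{b^-}|\}$. By (2) and (10), $Y\le(1/2+Y/2+\varepsilon_0-1)_+\le Y/2$. So $Y=0$.

*If $f_b(u)\ge7/4$ and both $b^+$ and $b^-$ lie in $\mathrm{ND}(j)$, the arc $b\to a$ is present.* Let $y_i$ be the smaller of $y_{b^+}$ and $y_{b^-}$. If $y_i\le0$, then (10) gives $c_i/\lambda\ge7/4-y_i/2\ge7/4$, contrary to (2). So both are positive.

Suppose the head graph were empty. Then the two heads would be non-descendants of each other. One of $2\pm\frac23\phi(\lambda)$ is at least 2, so (6) and the second consequence would produce an arc. By acyclicity, the head graph therefore consists of exactly one arc. By (6) and the first consequence, this arc is $2\to1$ when $\phi(\lambda)\le-11/4$, and it is $1\to2$ when $\phi(\lambda)\ge11/4$.

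**Step 5: counting jumps.** There are $3^N$ disjoint closed subintervals of $J_0$ at whose two endpoints $\phi$ equals $-11/4$ and $11/4$, in some order. Suppose an $\varepsilon_0$-selection is continuous on one of them.

The head graph is $\{1\to2\}$ exactly when $W_{\bar ii}W_{\bar jj}W_{ij}\ne0$ for some $i$ in pair 1 and $j$ in pair 2. This is an open condition, as is the corresponding condition for $\{2\to1\}$. By Step 4, the two conditions partition the subinterval into nonempty relatively open sets, which is impossible. Hence $R_{\varepsilon_0}(\Sigma,J_0)\ge3^N$.

**Step 6: padding and perturbation.** Suppose a covariance matrix is block diagonal. Let $v$ be the part of an $\varepsilon_0$-fit of $j$ outside the block of $j$. Then $v^\top\Sigma v=-\sum_iv_ic_i\le0$, so $v=0$. Selections therefore restrict to selections of each block. We may thus pad $\Sigma$ to dimension $d$ with an identity block.

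An $\varepsilon$-fit for any $\Sigma'\succ0$ satisfies $w^\top\Sigma'w\le w^\top\Sigma'e_j$. These fits are uniformly bounded for $\Sigma'$ near $\Sigma$. Replacing $\Sigma'$ by $\Sigma$ changes $c$ by at most $\|\Sigma-\Sigma'\|(1+\|w\|)$, which is below $5(\varepsilon_0-\varepsilon)$ in a small neighborhood. There, every $\varepsilon$-selection for $\Sigma'$ on $J_0$ is an $\varepsilon_0$-selection for $\Sigma$. Since $J_0\subset[5,6]$, Theorem 4.1 follows. ∎

**Proof of Corollary 4.2.** The upper bound is Theorem 3.1. For the lower bound, let $r=\lfloor\log_{6/5}(\lambda_+/\lambda_-)\rfloor\ge1$. Take the matrix above in dimension $\max\{7,\lceil\log_3(1/\varepsilon)\rceil\}$. Form a block diagonal matrix from its multiples by $\lambda_-(6/5)^i/5$, for $0\le i<r$. Each block forces at least $3^{-7}/\varepsilon$ discontinuities in its own scaled copy of $J_0$. These copies are disjoint and lie in $J$. ∎

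## D Proof of Theorem 5.2

Set

$$\rho=\eta/3,\qquad p=q+m^2+m+1,\qquad d_0=p+2m,$$

$$\gamma=1/\lceil16d_0/\rho^2\rceil,\qquad M=1+1/\gamma,\qquad J=[\gamma(1+\rho/4),\ \gamma(1+\rho/2)].$$

Let $s:J\to[0,T]$ be the increasing affine bijection. For $\lambda\in J$ we have $\lambda\le\rho/8$, so $\omega:=\rho-2\lambda\ge3\rho/4$. We construct $\Sigma$ with diagonal $1+\gamma$ and rescale in Step 6.

**Step 1: one network for all pairs.** Let $\kappa_k=-1$ for $k\le m$, let $\kappa_{m+1}=1$, and let $\kappa_k=0$ otherwise. We construct a strictly lower triangular $p\times p$ matrix $L$ and forms $f_b(u)=\sum_kC_{bk}u_k$ with the following property. For every pair $a$ and every $\lambda\in J$, the solution of

$$u_k=\Big((Lu)_k+\kappa_k\lambda+(1+\omega)\mathbf 1[k=a]\Big)_+\qquad(1\le k\le p)\tag{11}$$

satisfies $f_b(u)=2F_{b\to a}(s(\lambda))-1$ for all $b\ne a$.

Let the first $m+1$ rows of $L$ be zero. Then $u_a=1+\rho-3\lambda\ge1$, the other coordinates among the first $m$ vanish, and $u_{m+1}=\lambda$. The linear form $(u_1+\dots+u_m+3u_{m+1})/(1+\rho)$ equals 1. So constants and $s(\lambda)$ are given by linear forms that do not depend on $a$.

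Use the next $q$ coordinates for the given circuit. Use $m$ more for $(1-u_{a'})_+=\mathbf 1[a'\ne a]$, where $1\le a'\le m$. Use the last $m(m-1)$ for

$$\big(F_{b\to a'}(s)-(1-u_{a'})_+\big)_+=F_{b\to a'}(s)\,\mathbf 1[a'=a]\qquad(b\ne a').$$

Let $f_b$ be twice the sum of these over $a'$, minus 1.

**Step 2: the covariance matrix.** Let $\mathcal V$ consist of $z_1,\dots,z_p$ and the pairs $\{b^+,b^-\}$ for $1\le b\le m$. Let $\mathcal O$ be a set of $M$ further nodes. Thus $d=d_0+M=O((q+m^2)/\eta^2)$.

For a large integer $B$, put $\theta_k=B^{-k}$ and $\theta_*=B^{-2p-1}$. Define $\beta\in\mathbb R^{\mathcal V}$ by $\beta_{z_k}=1+\kappa_k\theta_k$, and $\beta_i=1$ on twins. Define the symmetric matrix $Q$ on $\mathcal V$ by $Q_{ii}=1+\gamma-\gamma\beta_i^2$ and

$$Q_{z_kz_l}=-L_{kl}\frac{\theta_k}{\theta_l}\quad(l<k),\qquad Q_{z_kb^\pm}=\theta_k\mathbf 1[k=b]-C_{bk}\frac{\theta_*}{\theta_k},\qquad Q_{b^+b^-}=-\rho,$$

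with zeros between different pairs. Let

$$\Sigma=\begin{pmatrix}Q+\gamma\beta\beta^\top&\gamma\beta\mathbf 1^\top\\ \gamma\mathbf 1\beta^\top&(1+\gamma)I_M\end{pmatrix}.$$

Since $(1+\gamma)/M=\gamma$, every product $c=\Sigma r$ satisfies

$$c_{\mathcal V}=Qr_{\mathcal V}+\nu\beta,\qquad\text{where }\nu=\frac1M\sum_{o\in\mathcal O}c_o.\tag{12}$$

In the rest of this proof, $O(\cdot)$ hides factors of size at most $2^{\mathrm{poly}(\ell)}$, where $\ell$ is the input length. These factors do not depend on $B$, $\lambda$ or the predictor set. Every margin used below is at least $2^{-\mathrm{poly}(\ell)}$, so one choice $B=2^{\mathrm{poly}(\ell)}$ meets all requirements.

Let $\Sigma^0$ be the limit of $\Sigma$ as $B\to\infty$. Then $\|\Sigma-\Sigma^0\|=O(1/B)$ and

$$\|\Sigma^0-I\|\le\rho+\gamma d_0+\gamma\sqrt{d_0M}\le\rho+\frac\rho{16}+\frac{\sqrt2\,\rho}4<\frac{3\rho}2.$$

For large $B$ we obtain $\|\Sigma-I\|\le2\rho$, and in particular $\Sigma\succeq I/2$. The twin entries have modulus $\rho-\gamma>\lambda$. The other off-diagonal entries have modulus at most $\gamma+O(1/B)<\lambda$. So Lemma 2.4 applies on $J$.

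**Step 3: each fit evaluates the network.** Let $j$ be either node of pair $a$. Let $w$ be its fit on any set $\mathcal S$ that contains $\bar j$, all the $z_k$ and $\mathcal O$. For each node $i$ of a pair $b\ne a$, we prove:

- **(off)** If $F_{b\to a}(s(\lambda))=0$, then $w_i=0$ and $|c_i|<\lambda$.
- **(on)** If $F_{b\to a}(s(\lambda))=1$ and $i\in\mathcal S$, then $w_i\ge\theta_*/2$.

Define $w^0$ by

$$w^0_{\bar j}=-\omega,\qquad w^0_o=\frac{\gamma(1+\omega)-\lambda}{1+\gamma}\ge\frac{\gamma\rho}8\quad(o\in\mathcal O),$$

with zeros elsewhere. Let $c^0=\Sigma^0(e_j-w^0)$. Direct calculation gives $c^0_o=\lambda$ on $\mathcal O$. The limit of (12) then gives $c^0_{\bar j}=-\lambda$, and $c^0_i=\lambda$ for $i\in\mathcal V\setminus\{j,\bar j\}$. So $w^0$ is the fit of $j$ on $\mathcal S$ for $\Sigma^0$.

Monotonicity of the subdifferential gives $(c-c^0)^\top(w-w^0)\ge0$. Also,

$$c-c^0=-\Sigma(w-w^0)+(\Sigma-\Sigma^0)(e_j-w^0).$$

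Since $\Sigma\succeq I/2$, both $w-w^0$ and $c-c^0$ are $O(1/B)$. Hence $w_o>0$ on $\mathcal O$, so $\nu=\lambda$ exactly. For $i\in\mathcal V\setminus\{j,\bar j\}$ we have $c_i>0$, and therefore $w_i\ge0$. If such an $i$ lies in $\mathcal S$, then (2) reads

$$w_i=(w_i+c_i-\lambda)_+.\tag{13}$$

Write $w_{z_k}=\theta_ku_k$, $U=\|u\|_\infty$ and $r=e_j-w$. By (12),

$$\begin{aligned}\frac{w_{z_k}+c_{z_k}-\lambda}{\theta_k}={}&(Lu)_k+\kappa_k\lambda+\sum_{b=1}^m\Big(\mathbf 1[k=b]-C_{bk}\frac{\theta_*}{\theta_k^2}\Big)(r_{b^+}+r_{b^-})\\&+(1-Q_{z_kz_k})u_k+\sum_{l>k}L_{lk}\frac{\theta_l^2}{\theta_k^2}u_l.\end{aligned}$$

Here $r_{b^+}+r_{b^-}=(1+\omega)\mathbf 1[b=a]+O(1/B)$ and $\theta_*/\theta_k^2\le1/B$. The second line is $O(U/B)$. By (13), $u$ satisfies (11) with an error $O((1+U)/B)$ inside each positive part.

Triangularity amplifies these errors by at most $(1+\sum_{k,l}|L_{kl}|)^p\le2^{\mathrm{poly}(\ell)}$. For large $B$, it follows first that $U=O(1)$, and then that $u$ is within $O(1/B)$ of the solution of (11). For each pair $b\ne a$ we obtain

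$$u_b=(-\lambda+O(1/B))_+=0,\qquad\big|f_b(u)-(2F_{b\to a}(s(\lambda))-1)\big|\le\tfrac12.$$

Because $u_b=0$, (12) gives the exact identity

$$w_i+c_i-\lambda=\rho w_{\bar i}+\theta_*f_b(u)\qquad(i=b^\pm).\tag{14}$$

In case (on), $c_i\le\lambda$, $w_{\bar i}\ge0$ and $f_b(u)\ge1/2$. So $w_i\ge\theta_*/2$.

In case (off), $f_b(u)<0$. Let $w_i$ be the larger weight in pair $b$. If $w_i>0$, then $c_i=\lambda$, and (14) gives $w_i<\rho w_{\bar i}\le w_i$. So both weights vanish, and (14) gives $0<c_i<\lambda$ for both nodes.

**Step 4: proof of (a).** Step 3 applies to the column of every head of a stationary matrix. At an integer value $s=l$, (off) shows that the head graph is contained in $H_l$. If an arc $b\to a$ of $H_l$ closes no cycle with the head graph, then $j_b\in\mathrm{ND}(j_a)$, and (on) shows that the arc is present. So the head graph is a maximal acyclic subset of $H_l$.

Along a continuous selection the heads are constant, since the two orientations of a pair are disjoint open conditions that cover the interval. For $s\in[l,l+1]$, an arc outside $H_l\cup H_{l+1}$ is always absent. An arc of $H_l\cap H_{l+1}$ has weight zero or at least $\theta_*/2$, so its presence cannot change. The head graphs therefore form a run.

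For uniqueness, let $b\to a$ be the arc in which $H_l$ and $H_{l+1}$ differ. The matrix at $s=l$ determines the heads and the presence of every other arc throughout $[l,l+1]$. The set $\mathrm{ND}(j_a)$ does not depend on arcs entering $j_a$. So column $j_a$ is determined, and with it the whole head graph. This determines all remaining columns. Induction on $l$ proves (a).

**Step 5: proof of (b).** Fix a run and a choice of heads. For $s\in[l,l+1]$, write the two arc sets as $H^-\subset H^+$. Let $G^-$ and $G^+$ be the corresponding terms of the run, so that $G^-=G^+\cap H^-$.

Give each non-head a zero column. Give $j_a$ its fit on the non-heads together with $\{j_b:(b\to a)\in G^+\}$. The resulting matrix is continuous on this interval and acyclic. By (on), its head graph contains $G^-$.

It remains to check (2) in column $j_a$ at the heads $j_b$ with $(b\to a)\notin G^+$. There are three cases.

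- If the arc lies outside $H^+$, then (off) gives (2).
- If it lies in $H^-$, it closes a cycle with $G^-$ by maximality. So $j_b\notin\mathrm{ND}(j_a)$.
- If it is the arc in $H^+\setminus H^-$, then $G^+=G^-$. It closes a cycle by maximality of $G^+$, and again $j_b\notin\mathrm{ND}(j_a)$.

Thus the matrix is stationary. At an integer $l$, (off) shows that both adjacent definitions give $j_a$ its fit on the non-heads and the heads of its in-neighbors in $G_l$. So the pieces join continuously.

**Step 6: the data matrix.** Divide $\Sigma$ and $J$ by $1+\gamma$, and rescale the argument of $s$ accordingly. The new $\Sigma$ has unit diagonal and $\|\Sigma-I\|\le2\rho+\gamma\le\eta$.

An $LDL^\top$ factorization writes $\Sigma$ as a combination of rational matrices $vv^\top$ with positive rational coefficients. A positive rational $a/b=ab/b^2$ is a sum of polynomially many rational squares, by the binary expansion of $ab$. So we can compute rational vectors with $\Sigma=\sum_{t=1}^{n_0}v_tv_t^\top$. Add zero vectors until $n_0$ is a perfect square. The matrix $X$ with the $2n_0$ rows $\pm\sqrt{n_0}\,v_t^\top$ is rational and centered, and $X^\top X/(2n_0)=\Sigma$. ∎

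## E Proof of Theorem 5.3

**Step 1: membership.** The points of the set $\Lambda$ in Appendix B are rationals of polynomial length. The next one after a given value can be found by enumeration in polynomial space. By Appendix B, a continuous selection is affine, with constant signed support, between consecutive points of $(\Lambda\cap J)\cup\partial J$.

A nondeterministic machine guesses these signed supports one at a time. For each piece, it checks acyclicity, the sign conditions and (2) on the open interval. The last two are affine conditions in $\lambda$. It also checks stationarity at both endpoints and agreement with the previous piece. This uses polynomial space. For (iii), it also checks the initial matrix and the final edge. Savitch's theorem places both problems in PSPACE.

**Step 2: the source problem.** We use the identity $\mathsf{IB}_{\mathrm M,\mathrm i}=\mathsf{FP}^{\mathsf{PSPACE}}$ of Eppstein [2023], in the following form. For every language $\mathcal L$ in PSPACE there are:

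- a length-preserving bijection $\pi$ on bit strings, with $\pi$ and $\pi^{-1}$ computable in polynomial time;
- a polynomial-time map $v\mapsto(n_v,x_v)$, with the integer $n_v$ written in binary;
- a polynomial-time predicate $\psi$;

such that $v\in\mathcal L$ if and only if $\psi(\pi^{n_v}(x_v))=1$.

**Step 3: registers and gates.** A *register* consists of two vertices $x,x'$. It is *empty* if neither arc between them is in the current set $H$, and *full* if both are. Between operations, $H$ consists only of the arcs of full registers. The run then contains exactly one arc of each. We say that a register holds 1 if this arc is $x\to x'$, and 0 otherwise. To load a constant, insert the desired arc and then its opposite.

Let $x_1,\dots,x_r$ be distinct full registers, with $r\in\{1,2\}$, and let $y$ be empty. To write their NAND into $y$, proceed as follows.

1. Insert the wires $y'\to x_1$ and $x_r'\to y$, and also $x_1'\to x_2$ if $r=2$.
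2. Insert $y\to y'$.
3. Insert $y'\to y$.
4. Delete the wires.

All wires are accepted, because the underlying undirected graph remains a forest. There is then a path from $y'$ to $y$ exactly when all the $x_i$ hold 1. So $y\to y'$ is accepted exactly when their NAND is 1. No other arc leaves $y$, so $y'\to y$ is accepted exactly when $y\to y'$ was rejected. Every rejected arc now has its opposite accepted, so deleting the wires preserves maximality.

This operation therefore always has a run. Its reversal has a run that empties $y$, provided that $y$ holds the NAND of the $x_i$.

**Step 4: iteration.** Take NAND circuits for $\pi$, $\pi^{-1}$ and the identity on strings of length $|x_v|$. By adding double negations, we may assume that their output gates are distinct and feed no other gate.

Take two blocks of registers, the first holding a string $x$ and the second empty. Write the gates of the circuit for $\pi$ in order, with inner gates in scratch registers and outputs in the second block. Then empty the scratch registers in reverse order. This takes $(x,\text{empty})$ to $(x,\pi(x))$.

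The same construction for $\pi^{-1}$ takes $(\text{empty},\pi(x))$ to $(x,\pi(x))$. Its reversal therefore empties the first block. Repeating both steps with the identity, and with the blocks exchanged, gives $(\pi(x),\text{empty})$.

We have built a schedule of polynomial length $P\ge2$ that does not depend on $x$. It starts and ends at the same arc set, and its run replaces $x$ by $\pi(x)$.

Let $\mathcal H$ be the schedule that starts from $\varnothing$, loads $x_v$, performs this operation $n_v$ times, and writes the gates of a circuit for $\psi$ with output register $y$. It has a unique run. The last term of that run contains $y\to y'$ exactly when $v\in\mathcal L$.

**Step 5: a small describing circuit.** Let $A_0(s)=(1-|s|)_+$. Then $F_e(s)=\sum_{k:\,e\in H_k}A_0(s-k)$ on $[0,T]$. By the binary expansion of $n_v$, the index set is a disjoint union of polynomially many arithmetic progressions. Each has difference $P$ and length a power of two, possibly one.

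Define

$$A_{r+1}(s)=A_r\big(|s|-2^{r-1}P\big).$$

For $t\ge1$ we have $A_0(|s|-t)=A_0(s-t)+A_0(s+t)$. Since $P\ge2$, induction shows that $A_r$ is the sum of $2^r$ translates of $A_0$, spaced $P$ apart and centered at zero. It uses $O(r+1)$ gates. Hence a circuit describing $\mathcal H$ can be constructed in polynomial time.

**Step 6: proof of (iii).** Apply Theorem 5.2 to $\mathcal H$, and choose $a^+$ as the head of each pair $a$. Part (b) gives a continuous selection on $J$. Its initial matrix consists of fits on known sets, so it can be computed exactly in polynomial time [Kozlov et al., 1980]. By part (a), no other continuous selection starts from that matrix. The final matrix contains the edge $y^+\to(y')^+$ exactly when $v\in\mathcal L$.

**Step 7: proof of (i) and (ii).** Append to $\mathcal H$ the deletion of $y'\to y$, and call the result $\mathcal H'$. If $v\in\mathcal L$, this arc was rejected and the run extends. If $v\notin\mathcal L$, deleting it unblocks $y\to y'$. Then $\mathcal H'$ has no run, and neither does its reversal. As in Step 5, $\mathcal H'$ has a describing circuit of polynomial size. Let $q$ be its number of gates and $m$ the number of vertices.

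If $F$ describes a schedule on $[0,T]$, then $F(s-2(s-T)_+)$ describes that schedule followed by its reversal on $[0,2T]$. This costs one gate. Apply this doubling $N=q+m^2$ times to $\mathcal H'$, obtaining $2^N$ alternating forward and backward copies. Theorem 5.2 produces $\eta$-regular data with $d=O(N/\eta^2)$.

If $v\in\mathcal L$, the forward and backward runs join into one run. Part (b) then gives $R_0(\Sigma,J)=0$.

If $v\notin\mathcal L$, part (a) forces a discontinuity in each of the $2^N$ closed intervals corresponding to the copies. No point lies in more than two of them. Therefore

$$R_0(\Sigma,J)\ge2^{N-1}\ge2^{c_0\eta^2d}$$

for an absolute constant $c_0>0$. This proves (ii) and the hardness in (i). ∎
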